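# A Short Convergence Proof for Structured Methods in Linear Optimization with Joint Affine Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorems of Chu, de Oliveira, and van Ackooij for their Feasible and Penalty methods. We assume a compact convex deterministic set, $C^{1,1}$ joint and marginal distribution functions, exact evaluations, and, for the Feasible method, a feasible starting point. The proof uses one gap function with a scalar parameter, whose zeros are the critical or the penalty-critical points. The gap of the master problem vanishes at the trial point. By Lipschitz continuity, the gap of the original problem at the stability center is therefore at most a constant times the step length. This inequality handles both methods and both finite and infinite runs, with no limits of multipliers or normal vectors. The result on increasing penalty parameters reduces to continuity of the gap, and the argument also covers the Proximal method.

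**Keywords:** Joint chance constraints; Feasible methods; Penalty methods; Gap function; Convergence analysis.

## 1 Introduction

This paper concerns algorithms for the problem

$$
\begin{aligned}
\min_{x\in X}\quad & c^\top x\\
\text{s.t.}\quad & \varphi(x):=\mathbb P(W\xi\le Hx+h)\ge p,
\end{aligned}\tag{P}
$$

where $X\subset\mathbb R^n$ is compact and convex, $\xi$ is a random vector in $\mathbb R^m$, and $p\in(0,1)$. The data $c\in\mathbb R^n$, $W\in\mathbb R^{d\times m}$, $H\in\mathbb R^{d\times n}$, and $h\in\mathbb R^d$ are deterministic.

Chu, de Oliveira, and van Ackooij [4] introduce a *Feasible method* and a *Penalty method* for (P). Both use a local model of $\varphi$ that keeps the marginal distribution functions nonlinear; see also [13]. The resulting master problems may be nonconvex and are solved only to stationarity. The main theorems of [4], Theorems 3 and 4 there, assert convergence to critical and penalty-critical points under compactness and $C^{1,1}$ regularity.

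The proofs in [4] treat the methods separately, through seven auxiliary lemmas and propositions. For each method, they extract convergent multipliers, pass to the limit in a normal-cone inclusion, and recover complementarity by cases. A third limiting argument, with three cases and two contradictions, treats penalty parameters that tend to infinity. We replace all three limiting arguments by the Lipschitz continuity of one explicit function.

The ingredients have a long history. Continuous optimality functions that vanish at Fritz John points are central to the work of Polak [11]; see also [12]. Burke [2] and Cartis, Gould, and Toint [3] use related measures for composite and penalty functions. Our function is a variant of these, built on the Frank–Wolfe gap [8]. Drusvyatskiy, Ioffe, and Lewis [6] bound stationarity by the step length using Ekeland's principle. They require a model whose values are close to the objective everywhere, which can fail when the model changes the feasible set.

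The Feasible method is related to moving balls methods [1, 15], which are analyzed under a constraint qualification. Nabou and Necoara [10] allow nonconvex subproblems, assuming that these have Karush–Kuhn–Tucker (KKT) points. Li and Milz [9] prove complexity bounds for Fritz John conditions for a different method. Our bound on the regularization parameter and our telescoping sum are standard, and both appear in [4]. The simplification comes from evaluating one gap function on both the master problem and (P), with a parameter that also covers the penalty.

Under the assumptions of Section 2.1, our contributions are the following.

- We prove Theorems 3 and 4 of [4] in full by a single three-step argument. Proposition 5 of [4] follows by continuity.
- We construct the local model without Sklar's theorem or differentiability of a copula.
- We adapt the argument to the *Proximal method*, whose convergence theorem is quoted in [4, Theorem 2] from [14]. We know [14] only through that quotation, and we do not claim its more general result.

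Section 2 sets out the assumptions and the model. Section 3 states the methods and their convergence theorems, and Section 4 concludes. Appendix A contains two elementary lemmas, Appendix B the main proof, and Appendix C the Proximal case.

## 2 Probability function and local model

Put $\eta:=W\xi$ and $y(x):=Hx+h$. Let $F_\eta$ be the distribution function of $\eta$, and let $F_j$ be that of $\eta_j$. We write

$$g(x):=p-\varphi(x)=p-F_\eta(y(x)).$$

As in the theorems of [4], all values and gradients are exact. We use $[w]_+:=\max\{w,0\}$ and $N_X(x):=\{a:\langle a,u-x\rangle\le0\text{ for all }u\in X\}$.

### 2.1 Regularity assumptions

**Assumption 1.**

*A.1 The set $X$ is nonempty, compact, and convex.*

*A.2 The function $F_\eta$ is $C^{1,1}$ near $y(X)$, and each $F_j$ is $C^{1,1}$ near $y_j(X)$.*

These conditions are implied by Assumption 1 of [4]. Polyhedrality, elliptical symmetry, and positivity of the marginal densities are not needed.

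### 2.2 Local model construction

Given $z\in X$, choose any $v\in[0,1]^d$ such that

$$\sum_{j=1}^d v_jF_j'(y_j(z))\nabla y_j(z)=\nabla\varphi(z).\tag{1}$$

Lemma 6 shows that such a vector exists. The model of $g$ at $z$ is

$$M(x):=g(z)-\sum_{j=1}^d v_j\big[F_j(y_j(x))-F_j(y_j(z))\big].$$

By construction, $M(z)=g(z)$ and $\nabla M(z)=\nabla g(z)$. We also write $q(x):=\frac12\|x-z\|^2$.

## 3 Solution methods

### 3.1 Criticality and stationarity

All the first-order conditions that we need have the same form.

**Definition 1.** Let $b\in(0,1]$. A tuple $D=(x,a_0,a_1,w)\in X\times\mathbb R^n\times\mathbb R^n\times\mathbb R$ is *$b$-stationary* if there is $\theta\in[0,b]$ with

$$0\in(1-\theta)a_0+\theta a_1+N_X(x),\qquad \theta=0\ \text{ if }w<0,\qquad\theta=b\ \text{ if }w>0.\tag{2}$$

**Definition 2 (Criticality).** Set $D(x):=(x,c,\nabla g(x),g(x))$. A point $x\in X$ is *critical* if $D(x)$ is $1$-stationary. For $r>0$, it is *penalty-critical* if $D(x)$ is $\frac r{1+r}$-stationary.

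These are Definitions 1 and 3 of [4], where the weight of $c$ is used in place of our $\theta$. A *KKT point* is a feasible point $x$ with $0\in c+\lambda\nabla g(x)+N_X(x)$ and $\lambda g(x)=0$ for some $\lambda\ge0$. The relevant qualification condition is

$$\varphi(x)>p,\qquad\text{or}\qquad\varphi(x)=p\ \text{ and }\ 0\notin-\nabla\varphi(x)+N_X(x).\tag{CQ}$$

**Lemma 1.** *Let $x$ be critical. If (CQ) holds, then $x$ is a KKT point, with $\lambda=0$ when $\varphi(x)>p$. If $\varphi(x)<p$, then $x$ is feasibility-stationary, that is, $0\in-\nabla\varphi(x)+N_X(x)$.*

*Proof.* Under (CQ), $\theta<1$. Divide the inclusion in (2) by $1-\theta$ and take $\lambda=\theta/(1-\theta)$. If $\varphi(x)<p$, then $\theta=1$. □

The same division shows that a feasible penalty-critical point is a KKT point.

The master problems have three forms, each involving two $C^1$ functions $f_0$ and $f_1$. Their usual stationarity conditions at $x\in X$ are listed below, with all functions evaluated at $x$.

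| Problem over $X$ | Stationarity condition |
|---|---|
| $\min f_0$ s.t. $f_1\le0$ | $f_1\le0$ and $(x,\nabla f_0,\nabla f_1,f_1)$ is $1$-stationary |
| $\min f_0+r[f_1]_+$ | $(x,\nabla f_0,\nabla f_1,f_1)$ is $\frac r{1+r}$-stationary |
| $\min\max\{f_0,f_1\}$ | $(x,\nabla f_0,\nabla f_1,f_1-f_0)$ is $1$-stationary |

The first row is the Fritz John condition used in [4, (13)–(14)]. The second is the condition $0\in\nabla f_0+r\sigma\nabla f_1+N_X(x)$, divided by $1+r\sigma$, where $\sigma$ is a subgradient of $[\,\cdot\,]_+$ at $f_1(x)$; compare [4, (17)].

The only outside result we use is the classical fact that *a minimizer of any of these three problems satisfies the corresponding condition*. For the third row, see [5, Proposition 2.3.12 and the corollary to Proposition 2.4.3]. The other rows follow by applying it to $\max\{f_0-f_0(x),f_1\}$ and $\max\{f_0,f_0+rf_1\}$.

### 3.2 Common iteration

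The methods differ only in their master problems and acceptance tests. Our $t_k$ is the parameter called $\ell_k$ or $\mu_k$ in [4].

**Algorithm 1.** Choose $x^0\in X$, $t_0>0$, $t_{\max}>0$, $\beta>1$, and $\mathtt{Tol}\ge0$. Set $\hat x^0=x^0$ and $\nu=0$. For $k=0,1,\dots$:

1. Let $z=\hat x^\nu$ be the *stability center* and $M$ its model. Find a stationary point $x^{k+1}$ of the master problem whose master objective value is at most that of $z$.
2. If $\|x^{k+1}-z\|\le\mathtt{Tol}$, return $z$.
3. If $x^{k+1}$ passes the acceptance test, make a *serious step*: set $\hat x^{\nu+1}=x^{k+1}$, increase $\nu$ by one, and choose $t_{k+1}\in(0,t_{\max}]$.
4. Otherwise make a *null step*: keep $z$ and $M$, and set $t_{k+1}=\beta t_k$.

A *limit center* means the returned point if the algorithm stops, and any cluster point of $(\hat x^\nu)$ if it does not.

### 3.3 Feasible method

Fix $\delta>0$. The master problem is

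$$\min_{x\in X}\ c^\top x+\delta q(x)\quad\text{s.t.}\quad M(x)+t_kq(x)\le0,\tag{MP-Feas}$$

and the acceptance test is $g(x^{k+1})\le0$.

**Theorem 2 (Convergence of the Feasible method; [4, Theorem 3]).** *Let Assumption 1 hold, let $\varphi(x^0)\ge p$, and let $\mathtt{Tol}=0$. Then:*

*i) every iteration can be carried out;*

*ii) all stability centers are feasible for (P);*

*iii) every limit center is critical;*

*iv) every limit center satisfying (CQ) is a KKT point.*

### 3.4 Penalty method

Fix $r>0$ and $\gamma\in(0,1)$, and put $\psi_r(x):=c^\top x+r[g(x)]_+$. The master problem is

$$\min_{x\in X}\ c^\top x+r[M(x)]_++rt_kq(x),\tag{MP-Pen}$$

and the acceptance test is $\psi_r(x^{k+1})\le\psi_r(z)-\gamma q(x^{k+1})$.

**Theorem 3 (Convergence of the Penalty method; [4, Theorem 4]).** *Let Assumption 1 hold and let $\mathtt{Tol}=0$. For any $x^0\in X$ and any fixed $r>0$:*

*i) every iteration can be carried out;*

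*ii) every limit center is penalty-critical.*

**Proposition 4 (Increasing penalty parameters; [4, Proposition 5]).** *Let Assumption 1 hold, let $r_j\to\infty$, and let $\bar x_j$ be penalty-critical for $r_j$. Every accumulation point of $(\bar x_j)$ is critical, and hence satisfies the conclusions of Lemma 1.*

Theorems 2 and 3 and Proposition 4 are proved in Appendix B.

### 3.5 Proximal method

Fix $\rho\ge0$ and $\gamma\in(0,1)$. At the center $z$, put $\tau:=c^\top z+\rho[g(z)]_+$ and $I(x):=\max\{c^\top x-\tau,\,g(x)\}$. The master problem is

$$\min_{x\in X}\ \max\{c^\top x-\tau,\,M(x)\}+t_kq(x),\tag{MP-Prox}$$

and the acceptance test is $I(x^{k+1})\le I(z)-\gamma q(x^{k+1})$.

**Theorem 5 (Convergence of the Proximal method; [4, Theorem 2], [14]).** *Let Assumption 1 hold and let $\mathtt{Tol}=0$. For any $x^0\in X$:*

*i) every iteration can be carried out;*

*ii) once a stability center is feasible, so are all later ones;*

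*iii) every limit center is critical, and hence satisfies the conclusions of Lemma 1.*

The proof is in Appendix C.

## 4 Conclusion

The stationarity conditions of the master problems and the two criticality notions for (P) are instances of one condition, the vanishing of a Lipschitz gap function. Under Assumption 1 and with exact evaluations, the data of a master problem at its trial point differ from those of (P) at the center by at most a constant times the step. Descent makes the steps small, and the convergence theorems follow.

## Appendix A Preliminary results

**Lemma 6 (Local model).** *Under Assumption 1, system (1) has a solution in $[0,1]^d$. There is a constant $L>0$, independent of $z$ and of the solution chosen, such that $M$ and $\nabla M$ are $L$-Lipschitz on $X$ and*

$$g\le M+Lq\quad\text{on }X.\tag{3}$$

*Proof.* We use the inequality behind the Lipschitz property of copulas [7]. For $\bar y=y(z)$, the unit vector $e_j$, and $\varepsilon>0$,

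$$0\le F_\eta(\bar y+\varepsilon e_j)-F_\eta(\bar y)\le\mathbb P(\bar y_j<\eta_j\le\bar y_j+\varepsilon)=F_j(\bar y_j+\varepsilon)-F_j(\bar y_j).$$

Thus $0\le\partial_jF_\eta(\bar y)\le F_j'(\bar y_j)$, so $\partial_jF_\eta(\bar y)=v_jF_j'(\bar y_j)$ for some $v_j\in[0,1]$. The chain rule gives (1).

Up to a constant, $-M$ is a combination of the fixed $C^{1,1}$ functions $F_j\circ y_j$ with coefficients in $[0,1]$. Since $X$ is compact and convex, $M$, $\nabla M$, and $\nabla(g-M)$ have a common Lipschitz constant $L$ independent of $z$ and $v$. Both $g-M$ and its gradient vanish at $z$, so integration along the segment from $z$ to $x$ gives (3). □

For $b\in(0,1]$ and a tuple $D=(x,a_0,a_1,w)$ with $x\in X$, define the *gap*

$$G_b(D):=\min_{0\le\theta\le b}\Big\{\max_{u\in X}\big\langle(1-\theta)a_0+\theta a_1,\,x-u\big\rangle+b[w]_+-\theta w\Big\}.$$

**Lemma 7 (Gap function).** *Let $X$ satisfy A.1. The gap is nonnegative, and it vanishes exactly when $D$ is $b$-stationary. The map $(b,D)\mapsto G_b(D)$ is Lipschitz on bounded sets.*

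*Proof.* The inner maximum is nonnegative, as $u=x$ shows. It is zero exactly when the inclusion in (2) holds. The remaining terms equal $(b-\theta)[w]_++\theta[-w]_+$, which is nonnegative and is zero exactly when the sign conditions in (2) hold. The minimum is attained by continuity, so the first assertion follows.

Now substitute $\theta=b\sigma$. The gap becomes a minimum over $\sigma\in[0,1]$ of a maximum over $u\in X$. On a bounded set of $(b,D)$, the expression being optimized is Lipschitz in $(b,D)$, uniformly in $(\sigma,u)$. Maxima and minima over fixed sets preserve a common Lipschitz constant. □

Consequently,

$$\Gamma_b(x):=G_b(D(x))$$

is continuous in $(b,x)\in(0,1]\times X$. Its zeros are the critical points when $b=1$, and the penalty-critical points when $b=r/(1+r)$.

## Appendix B Feasible and Penalty methods: convergence analysis

### B.1 Proof of Theorems 2 and 3

The centers of the Feasible method are feasible, by the choice of $x^0$ and the acceptance test. Since $M(z)=g(z)$, the center is therefore feasible for (MP-Feas). In both methods, the master problem thus minimizes a continuous function over a compact set containing $z$. A global minimizer is an admissible trial point. This proves the items *i)* and Theorem 2 *ii)*.

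Now consider any run, with any admissible trial points. Write $s:=x^{k+1}-z$, and use the following notation.

| Method | $b$ | $T$ | $\Psi(x)$ | $\kappa$ |
|---|---|---|---|---|
| Feasible | $1$ | $L$ | $c^\top x$ | $\delta$ |
| Penalty | $r/(1+r)$ | $L+\gamma/r$ | $\psi_r(x)$ | $\gamma$ |

**Step 1: the parameter is bounded.** Evaluate (3) at $x^{k+1}$. Combining it with the constraint of (MP-Feas), or with the objective decrease in (MP-Pen), gives respectively

$$g(x^{k+1})\le(L-t_k)\,q(x^{k+1}),\qquad\psi_r(x^{k+1})\le\psi_r(z)+r(L-t_k)\,q(x^{k+1}).$$

Hence a null step requires $t_k<T$, and so $t_k\le\max\{t_0,t_{\max},\beta T\}$ for all $k$. Null steps multiply $t_k>0$ by $\beta>1$, so an infinite run has infinitely many serious steps.

**Step 2: the step bounds the gap.** By Section 3.1, stationarity of $x^{k+1}$ gives $G_b(D_k)=0$, where

$$
\begin{aligned}
D_k&=\big(x^{k+1},\ c+\delta s,\ \nabla M(x^{k+1})+t_ks,\ M(x^{k+1})+\tfrac{t_k}2\|s\|^2\big)&&\text{(Feasible)},\\
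D_k&=\big(x^{k+1},\ c+rt_ks,\ \nabla M(x^{k+1}),\ M(x^{k+1})\big)&&\text{(Penalty)}.
\end{aligned}
$$

Compare these tuples with $D(z)=(z,c,\nabla M(z),M(z))$. The functions $M$ and $\nabla M$ are $L$-Lipschitz, $t_k$ is bounded, and $\|s\|\le\operatorname{diam}X$. Therefore $\|D_k-D(z)\|\le C_0\|s\|$ with $C_0$ independent of $k$. Since $D(X)$ is compact, all these tuples lie in one bounded set. Lemma 7 gives a constant $C>0$ such that, at every iteration,

$$\Gamma_b(z)=G_b(D(z))-G_b(D_k)\le C\,\|x^{k+1}-z\|.\tag{4}$$

**Step 3: the gap vanishes at limit centers.** If the algorithm stops, then $x^{k+1}=z$, and (4) gives $\Gamma_b(z)=0$.

Otherwise there are infinitely many serious steps. Each decreases $\Psi$ by at least $\frac\kappa2\|s\|^2$, by the objective decrease in (MP-Feas) or by the Penalty acceptance test. Summing and using (4),

$$\frac\kappa{2C^2}\sum_\nu\Gamma_b(\hat x^\nu)^2\le\Psi(x^0)-\min_X\Psi<\infty.\tag{5}$$

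Thus $\Gamma_b(\hat x^\nu)\to0$, and by continuity $\Gamma_b$ vanishes at every cluster point.

This proves Theorem 2 *iii)* and Theorem 3 *ii)*. Theorem 2 *iv)* follows from Lemma 1. □

### B.2 Proof of Proposition 4

Put $b_j:=r_j/(1+r_j)$. Then $\Gamma_{b_j}(\bar x_j)=0$ and $b_j\to1$. By joint continuity, $\Gamma_1$ vanishes at every accumulation point of $(\bar x_j)$. □

**Remark 1 (Rate and positive tolerance).** For both methods, the sum in Step 3 also shows that $\min_{\nu<N}\Gamma_b(\hat x^\nu)=O(N^{-1/2})$ after $N$ serious steps. Steps 1 and 2 do not use $\mathtt{Tol}=0$. If $\mathtt{Tol}>0$, each serious step decreases $\Psi$ by at least $\frac\kappa2\mathtt{Tol}^2$. The method therefore stops, and (4) gives $\Gamma_b(z)\le C\,\mathtt{Tol}$ at the returned point.

## Appendix C Proximal method: convergence analysis

### C.1 Proof of Theorem 5

A global minimizer of (MP-Prox) is an admissible trial point, which gives *i)*. Next, $I(z)=[g(z)]_+$. If $g(z)\le0$, the acceptance test therefore gives $g(x^{k+1})\le0$, proving *ii)*. For *iii)*, we follow Section B.1 with $b=1$.

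**Step 1.** By (3) and the objective decrease in (MP-Prox),

$$I(x^{k+1})\le I(z)+(L-t_k)\,q(x^{k+1}).$$

Step 1 thus applies with $T=L+\gamma$.

**Step 2.** Stationarity of $x^{k+1}$ says that the tuple

$$\big(x^{k+1},\ c+t_ks,\ \nabla M(x^{k+1})+t_ks,\ w\big),\qquad w=M(x^{k+1})-c^\top s+\rho[g(z)]_+,$$

is $1$-stationary. Only the sign of $w$ enters (2), so we may divide $w$ by $1+\rho$ when $g(z)>0$. In either case, the last entry then differs from $g(z)$ by at most $(L+\|c\|)\|s\|$. The other entries are estimated as before, and (4) follows.

**Step 3.** At a serious step, the acceptance test decreases $g$ by at least $\frac\gamma2\|s\|^2$ if $g(z)>0$. It decreases $c^\top x$ by at least that amount if $g(z)\le0$. By *ii)*, the same alternative holds at all sufficiently late centers. Step 3 therefore applies, starting from a suitable center, with $\kappa=\gamma$ and with $\Psi=g$ or $\Psi(x)=c^\top x$. □
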